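# The Limits of Both Worlds: How Much Transduction Adds to Rejection for Deterministic Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

Palumbo et al. proposed defending against adversarial perturbations by combining transduction with rejection. We ask how far the combination can improve on the optimum of rejection alone, for deterministic learners facing a white-box adversary. For symmetric perturbation sets, including all norm balls, we prove that the gain is exactly zero for every distribution, number of classes and test batch size. For arbitrary perturbation sets, transduction multiplies the optimal robust accuracy by at most $e^2\approx7.39$ and divides the optimal robust risk by at most $8/5$. Both constants are nearly tight: we construct finite problems, with asymmetric perturbations and many classes, on which the first factor reaches $6.45$, and others on which the second is arbitrarily close to $3/2$ or larger. On these problems transduction alone is at chance.

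## 1 Introduction

A defense with rejection may abstain on perturbed inputs. A defense with transduction sees the whole perturbed test batch before it predicts. Palumbo et al. [PGW+22, PGW+24] combined the two and proved generalization bounds that improved on those then known for either technique. Their advantage over rejection alone was a linear, rather than exponential, dependence on the VC dimension. Inductive learners have since achieved linear dependence too [Mon26, HS26].

The combination could still have a more basic advantage. A transductive learner moves second, so it can choose what to reject after seeing the attack. It might therefore be more robust than every fixed selective classifier, however much data that classifier was trained on. The existing bounds do not show such a gain. With three or more classes, the usual method of fixing an optimal attack cannot exclude one either.

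This work bounds that gain for deterministic learners, the model analyzed in [PGW+22]. The answer turns on their assumption $\mathcal U=\mathcal U^{-1}$ that perturbations are reversible. Under this assumption there is no gain at all. Without it, the combination can beat both techniques even when the distribution is known. Its advantage over rejection alone is then at most a universal factor, which we determine to within 15% for accuracy and 7% for risk. Related work is discussed in Appendix A.

## 2 Summary of Results

**Preliminary.** The input space $\mathcal X$ is a standard Borel space, the label space is $\mathcal Y=\{1,\dots,K\}$, and $\mathcal D$ is a distribution on $\mathcal V=\mathcal X\times\mathcal Y$. The perturbation sets satisfy $x\in\mathcal U(x)$, and the relation $z\in\mathcal U(x)$ is Borel. We call $\mathcal U$ *symmetric* if $z\in\mathcal U(x)$ implies $x\in\mathcal U(z)$.

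We use the loss of [PGW+22], with $\perp$ denoting rejection. If the example $v=(x,y)$ is presented as $z$, the output $\hat y\in\mathcal Y\cup\{\perp\}$ scores

$$\mathrm{cor}(v,z,\hat y)=\mathbb 1\{\hat y=y\ \vee\ (\hat y=\perp\ \wedge\ z\ne x)\}.$$

A *batch rule* is any map $\mathbb A:\mathcal X^m\to(\mathcal Y\cup\{\perp\})^m$. The optimal robust accuracy and risk on $m$ test points are

$$A_m=\sup_{\mathbb A}\ \mathop{\mathbb E}_{\boldsymbol v\sim\mathcal D^m}\left[\min_{\boldsymbol z\in\mathcal U(\boldsymbol x)}\frac1m\sum_{i=1}^m\mathrm{cor}\big(v_i,z_i,\mathbb A(\boldsymbol z)_i\big)\right],\qquad R_m=1-A_m. \tag{1}$$

Here $\mathcal U(\boldsymbol x)=\prod_i\mathcal U(x_i)$, and we use the inner expectation if the integrand is not measurable.

The supremum ranges over all rules, including those tailored to $\mathcal D$. A deterministic transductive learner becomes a batch rule once its training set is fixed, so its risk is at least $R_m$ for every training set size. The same holds for a randomized learner whose coins the adversary sees. The case $m=1$ is rejection alone: $R_1$ is the optimal robust risk of a selective classifier.

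| Perturbation sets | Supremum of $A_m/A_1$ | Supremum of $R_1/R_m$ |
|---|---|---|
| Symmetric (Theorem 1) | $1$ | $1$ |
| Arbitrary (Theorems 2 and 3) | between $6.45$ and $e^2\approx7.39$ | between $3/2$ and $8/5$ |

Table 1: The largest gain from adding transduction to rejection, over all distributions, numbers of classes and batch sizes.

**Main Results.** Table 1 collects the bounds. The examples behind its second row separate the combination from both of its ingredients. With ten classes, and up to an arbitrarily small slack, one of them has accuracy at most 10% with transduction alone, at most 32.5% with rejection alone, and at least 50% with both. Section 3 states the theorems, and Section 4 gives the examples and their defense.

## 3 Theoretical Analysis

We treat symmetric perturbations first and then arbitrary ones. All proofs are in Appendix B.

**Symmetric Perturbations.**

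**Theorem 1.** *For any symmetric $\mathcal U$, any $K$, any distribution $\mathcal D$ and any $m\ge1$, we have $R_m=R_1$. If $\mathcal U(x)$ is the closed ball of radius $\epsilon$ around $x$ in a norm on $\mathbb R^d$, this common value is the optimal robust risk at budget $\epsilon/2$ of a classifier with neither transduction nor rejection.*

For norm balls, this gives the exact floor for guarantees of the kind proved in [PGW+22], whose agnostic bound has leading term $4\,\mathrm{OPT}_{\mathcal U}$. On no distribution can a deterministic learner go below the optimal risk at half the budget.

For binary VC classes that contain an optimal classifier, the floor is approached without transduction. Run the learner of [HS26] at budget $\epsilon/2$, which has excess robust risk $O(\sqrt{(\mathrm{VC}+\log(1/\delta))/n})$ with probability $1-\delta$ from $n$ examples. Then apply Tramèr's transformation [Tra21].

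Theorem 1 cannot be proved by fixing an attack. Take $\mathcal X=\mathcal Y$, uniform inputs with $y=x$, and $\mathcal U(x)=\mathcal X$. Against any attack fixed in advance, either accepting everything or rejecting everything has accuracy at least $1/2$. Theorem 1 nevertheless gives $A_m=1/K$.

Our proof instead removes the test points one at a time. It shows that removing one costs at most the mass of the strict local maxima of a certain potential. A single selective classifier is robustly correct on all of these maxima.

**Arbitrary Perturbations.**

**Theorem 2.** *For any $\mathcal U$, any $K$, any distribution $\mathcal D$ and any $m\ge1$,*

$$A_1\le A_m\le e^2A_1\qquad\text{and}\qquad R_m\le R_1\le\tfrac85R_m.$$

Without symmetry, one local maximum may be perturbed into another. We therefore extract a vector of potentials and round it to a selective classifier using a random increasing set. The next result shows that the constant losses are necessary. Let

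$$\rho(q)=\min\left\{\frac14,\ \frac{0.155\,q}{1-2q}\right\}.$$

**Theorem 3.** *For any $K\ge2$, $q\in(0,1/2)$ and $\eta\in(0,1)$, there are a finite $\mathcal X$, a perturbation set $\mathcal U$, a distribution $\mathcal D$ with $K$ equally likely labels, and an integer $m_0$ such that:*

1. *(Transduction only.) Every learner that never rejects has robust accuracy at most $1/K$, for all training and test set sizes.*
2. *(Rejection only.) $A_1\le\frac1K+\left(1-\frac1K\right)\rho(q)+\eta$.*
3. *(Transduction + rejection.) $A_m\ge q-\eta$ for all $m\ge m_0$.*

Let $K\to\infty$ and $\eta\to0$. Taking $q\to0$ then shows that $e^2$ cannot be replaced by any constant below $1/0.155>6.45$. Taking $q\to1/2$ shows that $8/5$ cannot be replaced by any constant below $3/2$.

The second gap also occurs at arbitrarily small risk. Give mass $1-\theta$ to a new input that can be neither perturbed nor reached by a perturbation, and run the defense on the remaining test points. As $m\to\infty$, both risk bounds scale by $\theta$.

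## 4 A Defense with Transduction and Rejection

The examples for Theorem 3 rest on an inequality for increasing sets. A set $Q\subseteq\mathbb Z^t$ is *increasing* if $f\in Q$ and $f\le g$ coordinatewise imply $g\in Q$.

**Lemma 1.** *For any $q\in(0,1/2)$ and $\eta>0$, there are an integer $L\ge1$ and a random pair $(W,S)\in\{0,\dots,L\}\times\{\pm1\}$ with $\Pr[S=1]\ge q-\eta/4$ and the following property. For every $t$ and every increasing $Q\subseteq\mathbb Z^t$, a vector $(\boldsymbol W,\boldsymbol S)$ of $t$ independent copies satisfies*

$$\Pr[\boldsymbol W\in Q,\ \boldsymbol W-\boldsymbol S\notin Q]\le\rho(q).$$

**The Problem.** Let $\mu$ be the law of $(\boldsymbol W,\boldsymbol S)$ on $\Omega=\{0,\dots,L\}^t\times\{\pm1\}^t$. For $\omega=(w,s)\in\Omega$, define

$$\phi_j(\omega)=\mathbb 1\{s_j=1\}-w_j+\mathbb EW,\qquad\Omega_0=\Big\{\omega:\ \frac1t\sum_{j=1}^t\phi_j(\omega)\ge q-\frac\eta2\Big\}.$$

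Under $\mu$, the $\phi_j$ are i.i.d. with mean at least $q-\eta/4$. We can thus fix $t$ with $\mu(\Omega\setminus\Omega_0)\le\eta/(4L)$. Let $\mu_0$ be $\mu$ conditioned on $\Omega_0$.

An input is a point of $\Omega_0$ together with a tag: $\mathcal X=\Omega_0\times\{0,1,\dots,K\}$. To sample from $\mathcal D$, draw $\omega\sim\mu_0$ and an independent uniform label $y$, and set $x=(\omega,y)$. The adversary may erase the tag, or move to any input whose vector $w-s$ dominates the original vector $w'$. Formally, for $\omega'=(w',s')$,

$$\mathcal U(\omega',\tau')=\{(\omega',\tau'),\,(\omega',0)\}\ \cup\ \{((w,s),\tau)\in\mathcal X:\ w'\le w-s\}.$$

**The Defense.** For $j=1,\dots,t$, define the selective classifier

$$h_j((w,s),\tau)=\begin{cases}\tau&\text{if }\tau\ne0\text{ and }s_j=1,\\ \perp&\text{otherwise.}\end{cases}$$

Given a batch $z_i=(\omega_i,\tau_i)$, choose the first $j$ that maximizes $\sum_i\phi_j(\omega_i)$, and apply $h_j$ to every input.

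To get an input wrongly accepted by $h_j$, the adversary must raise coordinate $w_j$. To hide this in the batch average, it must lower $w_j$ on other inputs. It can lower it by at most one per input, and $h_j$ correctly rejects each input on which it does so. The observed sum $\sum_i\phi_j(\omega_i)$ therefore certifies the accuracy of $h_j$, up to sampling error.

## 5 Limitations

Theorems 1 and 2 do not cover coins hidden from the adversary, which [PGW+22] use in their experiments. This restriction is necessary. In the example after Theorem 1, rejecting according to a secret fair coin gives accuracy $1/2$ rather than $1/K$, with no transduction at all. Our theorems also use the convention of [PGW+22] that rejecting a perturbed input is free.

The results concern optimal risk, so they leave room for statistical or computational benefits of transduction. The perturbation sets of Theorem 3 are built for the purpose. We do not determine the exact constants in the second row of Table 1.

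# Supplementary Material

## A Related Work

The closest work is [PGW+22] and its successor [PGW+24]. The latter improves the leading agnostic term to $2\,\mathrm{OPT}_{\mathcal U^{2/3}}$, provided the learner's candidate set is nonempty, and gives an example separating the combination from transduction alone. The combination was first studied in [GKKM20]. There a perturbed input is scored against the target concept's label at that input, so the difficulty disappears once the target is known. Transduction without rejection is studied in [MHS21, CGW+21], and [CGW+21] gives a separation from induction with a limited number of training examples.

In the inductive setting, [Tra21] shows that rejection at budget $\epsilon$ is equivalent to classification at budget $\epsilon/2$. Theorem 1 extends the resulting limit on selective classifiers to all deterministic transductive learners. The optimal binary risk is characterized through optimal transport in [BCM19, PJ20]. For many classes, [DDB+23] express the randomized optimum as a linear program and the deterministic optimum as a maximum independent set. Lemma 2 below is the routine analogue of the latter with rejection. To our knowledge, neither the equality in Theorem 1 for $K\ge3$ nor the bounds in Theorems 2 and 3 have appeared before.

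Several ideas in the proofs come from elsewhere. The induction on coordinates follows the pattern used for infimum-convolution inequalities [Mau91]. Taking local maxima as an independent set is the Caro–Wei argument [AS16]. Our random increasing set is a Poisson version of a random monotone DNF [Tal96]. Lemma 1 uses the comparison of couplings through quadrant probabilities [Tch80] and the orthogonal decomposition of correlated product spaces [Wit75, OD14].

The role of symmetry has a parallel in graph coloring. The fractional local chromatic number of a graph equals its fractional chromatic number [KPS05], while for digraphs the ratio can approach $e$ [STZ15]. We do not use these two results.

## B Proof Details

For $v=(x,y)$ and $v'=(x',y')$, write $v'\to v$ if $y'\ne y$ and $x\in\mathcal U(x')$. A set $I\subseteq\mathcal V$ is *independent* if it contains no such pair. Let $\alpha$ be the supremum of $\mathcal D(I)$ over Borel independent sets.

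Fix $m$, and let $\mathcal W$ be the set of Borel functions $w:\mathcal V\to\{-m,\dots,m\}$, which we call *potentials*. With $\sup\emptyset=-\infty$, define

$$M_w(v)=\max\Big\{w(v)-1,\ \sup_{v'\to v}w(v')\Big\},\qquad Pw(v)=M_w(v)-\mathbb 1\{M_w(v)>w(v)\}.$$

Checking the cases $M_w=w-1$, $M_w=w$ and $M_w>w$ gives

$$w-1\le\min\{w,M_w\}\le Pw,\qquad\max\{w,M_w\}\le Pw+1. \tag{2}$$

The superlevel sets of $M_w$ are analytic, also jointly in any parameter on which $w$ depends in a Borel way. Analytic sets are measurable for the completion of every Borel probability measure [Kec95]. Hence the integrals below exist and Fubini's theorem applies. Each independent set that we construct contains a Borel set of equal measure, so its measure is at most $\alpha$.

### B.1 From Batch Rules to Potentials

**Lemma 2.** *$A_1=\alpha$, and $A_m\ge\alpha$.*

*Proof.* Suppose a selective classifier $h$ is robustly correct at $v=(x,y)$, so that $h(x)=y$. If $v'\to v$, presenting $v'$ as $x$ causes an error. Thus the set on which $h$ is robustly correct is independent, and $A_1\le\alpha$.

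Conversely, let $I$ be Borel and independent. Set $h(x)=y$ if $(x,y)\in I$, and $h(x)=\perp$ if there is no such $y$. This is well defined because $(x,y')\to(x,y)$ whenever $y'\ne y$. For $(x',y')\in I$ we have $h(x')=y'$, and independence gives $h(z)\in\{y',\perp\}$ for all $z\in\mathcal U(x')$. Applying $h$ to each test input gives $A_m\ge\mathcal D(I)$ for every $m$. □

**Lemma 3.** *For every Borel probability measure $\nu$ on $\mathcal V$,*

$$A_m\le B(\nu):=\sup_{w\in\mathcal W}\big(\mathbb E_{\mathcal D}\,w-\mathbb E_\nu\,Pw\big).$$

*Proof.* For $0\le k\le m$, call $\Phi:\mathcal V^k\to\{k-m,\dots,k\}$ *achievable* if for every $\boldsymbol z\in\mathcal X^k$ there is an output vector $\hat{\boldsymbol y}$ such that

$$\Phi(\boldsymbol v)\le\sum_{i=1}^k\mathrm{cor}(v_i,z_i,\hat y_i)\quad\text{for all }\boldsymbol v\text{ with }\boldsymbol z\in\mathcal U(\boldsymbol x). \tag{3}$$

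We prove by induction that $\mathbb E_{\mathcal D^k}\Phi\le kB(\nu)$ for every achievable Borel $\Phi$. This suffices: every Borel minorant, with values in $\{0,\dots,m\}$, of the worst-case total score of a batch rule is achievable. For $k=0$, $\Phi$ is a nonpositive constant.

Let $k\ge1$. For $\boldsymbol u\in\mathcal V^{k-1}$, put $w_{\boldsymbol u}=\Phi(\boldsymbol u,\cdot)\in\mathcal W$ and $\Phi'(\boldsymbol u,v)=Pw_{\boldsymbol u}(v)$. We claim that $\Phi'(\cdot,v)$ is achievable for each fixed $v=(x,y)$.

Given $\boldsymbol z\in\mathcal X^{k-1}$, let $(\hat{\boldsymbol y},\hat y_k)$ be the output that (3) supplies for the batch $(\boldsymbol z,x)$. Take any $\boldsymbol u$ that can be presented as $\boldsymbol z$. Write $w=w_{\boldsymbol u}$ and $N=\sum_{i<k}\mathrm{cor}(u_i,z_i,\hat y_i)$. Inequality (3) applies to $(\boldsymbol u,v)$, and to $(\boldsymbol u,v')$ for every $v'\to v$. There are two cases.

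1. If $\hat y_k=y$, the last output is wrong for every $v'\to v$. So $w(v')\le N$ for all these $v'$, and $w(v)\le N+1$. Hence $Pw(v)\le M_w(v)\le N$.
2. If $\hat y_k\ne y$, the last output is wrong for $v$, which is presented unperturbed. So $w(v)\le N$ and $M_w(v)\le N+1$. If $M_w(v)=N+1$, the indicator in the definition of $Pw(v)$ equals one. Hence $Pw(v)\le N$ in this case too.

Thus $\Phi'(\cdot,v)$ satisfies (3). Its values are at least $k-1-m$ by (2), and at most $k-1$ by (3) applied to unperturbed inputs. This proves the claim.

Lowering $\Phi'(\cdot,v)$ to $k-1-m$ on a suitable null set makes it Borel and keeps it achievable. By induction, $\mathbb E_{\boldsymbol u}\Phi'(\boldsymbol u,v)\le(k-1)B(\nu)$ for every $v$. By the definition of $B(\nu)$, every $\boldsymbol u$ satisfies

$$\mathbb E_{v\sim\mathcal D}\,\Phi(\boldsymbol u,v)\le B(\nu)+\mathbb E_{v\sim\nu}\,\Phi'(\boldsymbol u,v).$$

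Integrating over $\boldsymbol u\sim\mathcal D^{k-1}$ completes the induction. □

### B.2 Symmetric Case

*Proof of Theorem 1.* For $w\in\mathcal W$, let $I_w=\{v:M_w(v)<w(v)\}$. If $v\in I_w$ and $v'\to v$, then $w(v')<w(v)$. By symmetry we also have $v\to v'$, so $v'\notin I_w$. Thus $I_w$ is independent.

By (2), $w-Pw\le\mathbb 1_{I_w}$. Lemma 3 with $\nu=\mathcal D$ therefore gives $A_m\le\alpha$, and Lemma 2 gives $A_m=A_1=\alpha$.

For norm balls, a classifier can be robustly correct at budget $\epsilon/2$ on all of $I$ exactly when the $\epsilon/2$-balls around differently labeled members of $I$ are disjoint. This says that those members are more than $\epsilon$ apart, that is, that $I$ is independent. The optimal accuracy at budget $\epsilon/2$ is thus also $\alpha$. □

### B.3 General Case

**Mixing the Potentials.** Lemma 3 supplies a potential for each $\nu$. We combine finitely many potentials so that they work at nearly all points at once.

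**Lemma 4.** *For every $\eta\in(0,1)$ there are $w_1,\dots,w_t\in\mathcal W$, positive weights $\pi_j$ summing to one, a number $b$ and a measurable set $G\subseteq\mathcal V$ such that, with $a(v)=\sum_j\pi_jw_j(v)-b$,*

$$\sum_j\pi_jPw_j(v)\le b\quad\text{for all }v\in G,\qquad\mathbb E_{\mathcal D}[a\mathbb 1_G]\ge A_m-(2m+2)\eta.$$

*Proof.* In $L^2(\mathcal D)$, let $\mathcal C$ be the convex hull of the functions $\mathbb E_{\mathcal D}w-Pw$ for $w\in\mathcal W$. Let $\mathcal K=\{f:f\ge A_m\text{ a.e.}\}$.

Suppose these sets are at positive distance. By the separation theorem, there is a nonzero $\zeta\in L^2(\mathcal D)$ with

$$\sup_{g\in\mathcal C}\langle\zeta,g\rangle<\inf_{f\in\mathcal K}\langle\zeta,f\rangle.$$

The infimum is not $-\infty$, so $\zeta\ge0$ a.e. Normalize $\zeta$ to be the density of a probability measure $\nu$. The inequality then reads $B(\nu)<A_m$, contradicting Lemma 3.

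So some finite mixture $g=\sum_j\pi_j(\mathbb E_{\mathcal D}w_j-Pw_j)$ has $\|(A_m-g)_+\|_2^2\le\eta^3$. Set

$$G=\{g\ge A_m-\eta\},\qquad b=\sum_j\pi_j\mathbb E_{\mathcal D}w_j-A_m+\eta.$$

The first assertion is the definition of $G$. For the second, Markov's inequality gives $\mathcal D(G^c)\le\eta$, while $\mathbb E_{\mathcal D}a=A_m-\eta$ and $a\le2m+1$ everywhere. □

Write $\boldsymbol w(v)=(w_j(v))_j$ and $\boldsymbol M(v)=(M_{w_j}(v))_j$. For $f\in\mathbb Z^t$, write $\overline f=\sum_j\pi_jf_j$, and let $\wedge$ denote the coordinatewise minimum. Adding the two upper bounds in (2) gives $w+M_w\le2Pw+1$. Averaging this inequality and (2) over $j$, we obtain for $v\in G$

$$\overline{\boldsymbol w(v)}=b+a(v),\quad\overline{\boldsymbol w(v)\wedge\boldsymbol M(v)}\le b,\quad\overline{\boldsymbol M(v)}\le b+1-a(v),\quad a(v)\le1. \tag{4}$$

**Rounding.** We now turn these potentials into an independent set.

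**Lemma 5.** *For any $\kappa,\lambda>0$, there is a random independent set $I\subseteq G$ that contains each $v\in G$ having $a(v)\ge0$ with probability at least $\psi(a(v))$, where*

$$\psi(a)=\exp\big(-\kappa e^{\lambda(1-a)}\big)\Big(1-\exp\big(-\kappa(e^{\lambda a}-1)\big)\Big).$$

*Proof.* At each $\xi\in\mathbb Z^t$, place an independent Poisson number of marks with mean

$$\kappa e^{\lambda(\overline\xi-b)}\prod_j\big(1-e^{-\lambda\pi_j}\big).$$

Summing geometric series, the number of marks in $\{\xi\le f\}$ is Poisson with mean $\Lambda(f)=\kappa e^{\lambda(\overline f-b)}$. Let $Q$ be the increasing set of those $f$ for which this number is positive, and let

$$I=\{v\in G:\ \boldsymbol w(v)\in Q,\ \boldsymbol M(v)\notin Q\}.$$

If $v\in I$ and $v'\to v$, then $\boldsymbol w(v')\le\boldsymbol M(v)$, so $\boldsymbol w(v')\notin Q$. Thus $I$ is independent.

Fix $v\in G$ and drop it from the notation. It lies in $I$ exactly when $\{\xi\le\boldsymbol M\}$ has no mark and $\{\xi\le\boldsymbol w\}\setminus\{\xi\le\boldsymbol M\}$ has at least one. These regions are disjoint, so the probability is

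$$e^{-\Lambda(\boldsymbol M)}\big(1-e^{-\Lambda(\boldsymbol w)+\Lambda(\boldsymbol w\wedge\boldsymbol M)}\big).$$

By (4), this is at least $\psi(a)$. □

The pair $(\boldsymbol w,\boldsymbol M)$ takes finitely many values, so the expectations over $I$ below are finite sums.

*Proof of Theorem 2.* Lemma 2 gives $A_1\le A_m$ and $R_m\le R_1$.

**Accuracy Bound.** Take $\lambda=1$ and $\kappa=1/e$. For $a\in[0,1]$, put $u=(e^a-1)/e\ge a/e$. As a function of $a$, the quantity $e^{-a}+u$ is convex and equals $1$ at both endpoints, so it is at most $1$. Since $1-e^{-u}\ge ue^{-u}$,

$$\psi(a)\ge u\exp(-e^{-a}-u)\ge a/e^2.$$

Hence $\Pr[v\in I]\ge a(v)/e^2$ on all of $G$, the case $a(v)<0$ being trivial. It follows that

$$\alpha\ge\mathbb E\,\mathcal D(I)\ge e^{-2}\big(A_m-(2m+2)\eta\big).$$

Letting $\eta\to0$ gives $A_m\le e^2A_1$.

**Risk Bound.** Take $\lambda=5$ and $\kappa=e^{-5/2}\ln2$, and set

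$$I'=\{v\in G:a(v)>5/8\}\ \cup\ \{v\in I:a(v)\ge3/8\}.$$

If $v'\to v$ and $v\in G$, then $\boldsymbol w(v')\le\boldsymbol M(v)$, and (4) gives $a(v')+a(v)\le1$. Such a pair inside $I'$ would therefore have both values in $[3/8,5/8]$, and so would lie inside $I$. Thus $I'$ is independent.

We claim that $\Pr[v\in I']\ge(8a(v)-3)/5$ on $G$. This is immediate when $a(v)<3/8$ or $5/8<a(v)\le1$. Otherwise write $a(v)=\frac12+s$ with $|s|\le\frac18$. Using $e^{5s}+e^{-5s}\ge2$,

$$\psi(a)=2^{-e^{-5s}}-2^{\,e^{-5/2}-e^{5s}-e^{-5s}}\ge2^{-e^{-5s}}-0.265.$$

Since $(8a-3)/5=0.2+1.6s$, it suffices to show that

$$\chi(s)=2^{-e^{-5s}}-0.465-1.6s$$

is nonnegative on $[-\frac18,\frac18]$. With $u=e^{-5s}\ln2$, we have $\chi'(s)=5ue^{-u}-1.6$. This derivative first increases and then decreases, and $\chi'(-\frac18)>0.17$. So it changes sign at most once, from positive to negative, and $\chi$ is smallest at an endpoint. Finally, $\chi(-\frac18)>0.008$ and $\chi(\frac18)>0.02$, which proves the claim.

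Integrating over $G$ and letting $\eta\to0$ gives $A_1=\alpha\ge(8A_m-3)/5$. This is $R_1\le\frac85R_m$. □

### B.4 The Inequality for Increasing Sets

We compare $(W,W-S)$ with a more weakly correlated pair whose conditional expectation operator can be computed exactly.

*Proof of Lemma 1.*

**The Law of $(W,S)$.** Let $\sigma(g)=1/(1+e^{-g})$. Then $\sigma'=\sigma(1-\sigma)$, and both $\ln\sigma$ and $\ln\sigma'$ are $1$-Lipschitz. For $\gamma\in(0,1)$ and an integer $L\ge1$, set

$$\beta=\gamma(1-2q),\qquad r=\gamma qe^{-2\gamma}.$$

For $k=1,\dots,L$, set

$$g_k=\gamma(k-L/2),\quad p_k=\sigma(g_k),\quad p'_k=\sigma(g_k-\beta),\quad\delta_k=r(1-p_k)p'_k.$$

Also set $p_0=\delta_0=0$ and $p_{L+1}=1$. For $1\le k\le L$, the Lipschitz bound on $\ln\sigma'$ gives

$$\delta_{k-1}+\delta_k\le2re^\gamma\sigma'(g_k)=(\gamma-\beta)e^{-\gamma}\sigma'(g_k)\le\sigma(g_k-\beta)-\sigma(g_k-\gamma).$$

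Since $p_{k-1}\le\sigma(g_k-\gamma)$, it follows that

$$p_{k-1}+\delta_{k-1}+\delta_k\le p'_k. \tag{5}$$

Define $(W,S)$ by $\Pr[W<k]=p_k$ and $\Pr[W=k,S=1]=\delta_k$. This requires $\delta_k\le p_{k+1}-p_k$, which follows from (5) for $k<L$ and from $r\le1$ for $k=L$. Moreover,

$$\Pr[S=1]=\sum_k\delta_k\ge qe^{-3\gamma}\sum_{k=1}^L\gamma\,\sigma'(g_k).$$

The right side tends to $q\int\sigma'=q$ as $\gamma\to0$ and $\gamma L\to\infty$. Fix $\gamma$ and $L$ for which it is at least $q-\eta/4$.

**Comparison.** Let $C=\min\{W-S,L\}\in\{0,\dots,L\}$. Let $Z\in\{0,\dots,L\}$ be independent of $W$, with $\Pr[Z<k]=p'_k/p_k$ for $1\le k\le L$. These ratios increase with $k$ and are at most one, so $Z$ exists.

Put $C^0=\max\{W,Z\}$, so that $\Pr[C^0<k]=p'_k$. Obtain $C^1$ from $C^0$ by replacing it, independently with probability $r$, by a fresh sample from its law. We claim that

$$\Pr[W\ge k,\ C<l]\le\Pr[W\ge k,\ C^1<l]\qquad(0\le k\le L,\ 1\le l\le L+1). \tag{6}$$

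There are four cases.

1. If $l=L+1$, both sides equal $\Pr[W\ge k]$.
2. If $l<k$, the left side is zero, because $C\ge W-1$.
3. If $l=k$, both sides equal $\delta_k$. For the right side, use $C^0\ge W$.
4. If $k<l\le L$, then $W<k$ implies $C<l$. The left side is thus $\Pr[C<l]-p_k=p_{l-1}+\delta_{l-1}+\delta_l-p_k$. By (5), this is at most $p'_l-p_k$, which is at most the right side.

Every nonnegative increasing function on $\{0,\dots,L\}$ is a nonnegative combination of the indicators $\mathbb 1\{\cdot\ge k\}$. Likewise, every nonnegative decreasing function is such a combination of the indicators $\mathbb 1\{\cdot<l\}$. So (6) extends to the expected product of any two such functions.

Now replace $C$ by $C^1$ in one coordinate at a time, conditioning on all the other coordinates. For increasing $Q$, this gives

$$\Pr[\boldsymbol W\in Q,\ \boldsymbol W-\boldsymbol S\notin Q]\le\Pr[\boldsymbol W\in Q,\ \boldsymbol C\notin Q]\le\Delta:=\Pr[\boldsymbol W\in Q,\ \boldsymbol C^1\notin Q].$$

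**Spectral Bound.** Define $T$ by $(Tf)(W)=\mathbb E[f(C^0)\mid W]$. It preserves means and constants, and it maps $\mathbb 1\{\cdot<k\}$ to $(p'_k/p_k)\mathbb 1\{\cdot<k\}$. For $1\le k\le l\le L$, the covariance of two such images is

$$\frac{p'_kp'_l}{p_kp_l}\,p_k(1-p_l)=e^{-\beta}p'_k(1-p'_l)=e^{-\beta}\operatorname{Cov}\big(\mathbb 1\{C^0<k\},\mathbb 1\{C^0<l\}\big).$$

Here we used $\frac{p'_l}{1-p'_l}=e^{-\beta}\frac{p_l}{1-p_l}$. These indicators and the constants span all functions on $\{0,\dots,L\}$. Hence $e^{\beta/2}T$ is an isometry on functions of mean zero.

Let $F=\mathbb 1_Q$, $f_0=\mathbb EF(\boldsymbol W)$ and $f_1=\mathbb EF(\boldsymbol C^0)$. Take an orthonormal basis for the law of $C^0$ that contains the constant function, and expand $F$ in the product basis. Let $F_d$ collect the terms with exactly $d$ nonconstant factors. By the isometry, the functions $T^{\otimes t}F_d$ are mutually orthogonal, with norms $e^{-\beta d/2}\|F_d\|_2$.

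Put $c_d=\mathbb E[F(\boldsymbol W)\,T^{\otimes t}F_d(\boldsymbol W)]$ for $d\ge1$. Since $\boldsymbol C^0\ge\boldsymbol W$, we have $\mathbb E[F(\boldsymbol W)F(\boldsymbol C^0)]=f_0$. Averaging over the resampling multiplies $F_d$ by $(1-r)^d$. Therefore

$$\sum_{d\ge1}c_d=f_0(1-f_1),\qquad\Delta=\sum_{d\ge1}\big(1-(1-r)^d\big)c_d. \tag{7}$$

Let $u=\sqrt{f_0(1-f_1)}$. By Cauchy–Schwarz, $u+\sqrt{(1-f_0)f_1}\le1$. So the product of the standard deviations of $F(\boldsymbol W)$ and $F(\boldsymbol C^0)$ is at most $u(1-u)$. For any numbers $\theta_d\ge0$, applying Cauchy–Schwarz to the covariance of $F(\boldsymbol W)$ with $\sum_{d\ge1}\theta_dT^{\otimes t}F_d(\boldsymbol W)$ now gives

$$\sum_{d\ge1}\theta_dc_d\le u(1-u)\max_{d\ge1}\theta_de^{-\beta d/2}. \tag{8}$$

The choice $\theta_d=1-(1-r)^d\le1$ gives $\Delta\le1/4$. Next choose

$$\theta_d=1-(1-r)^d+\frac r{2\beta}\le\frac r\beta\Big(\beta d+\frac12\Big).$$

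The maximum of $(s+\frac12)e^{-s/2}$ over $s\ge0$ is $H=2e^{-3/4}$, attained at $s=3/2$. By (7) and (8),

$$\Delta\le\frac r\beta\Big(Hu(1-u)-\frac{u^2}2\Big)\le\frac r\beta\cdot\frac{H^2}{4H+2}\le\frac{0.155\,q}{1-2q}.$$

The last step uses $H^2/(4H+2)=0.1544\ldots$ and $r/\beta\le q/(1-2q)$. □

### B.5 Analysis of the Example

*Proof of Theorem 3.* We use the problem of Section 4. The total variation distance between $\mu$ and $\mu_0$ is at most $\eta/(4L)$.

**Transduction Only.** The adversary sets every tag to $0$. The test labels are then uniform and independent of both the observed batch and the training data. Each prediction is correct with probability $1/K$.

**Rejection Only.** Let $I$ be independent. Let $J$ be the set of $\omega\in\Omega_0$ such that $((\omega,y),y)\in I$ for at least two labels $y$. Then

$$\mathcal D(I)\le\frac1K+\Big(1-\frac1K\Big)\mu_0(J).$$

Any $(w,s),(w',s')\in J$, possibly equal, occur in $I$ with different labels. Independence therefore rules out $w'\le w-s$. Let $Q$ be the set of vectors that dominate $w'$ for some $(w',s')\in J$. Then $Q$ is increasing, and every $(w,s)\in J$ has $w\in Q$ and $w-s\notin Q$. Lemma 1 gives $\mu(J)\le\rho(q)$, so $\mu_0(J)\le\rho(q)+\eta$. The bound on $A_1$ follows from Lemma 2.

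**Transduction + Rejection.** Suppose the example $v$, with clean input $x=((w',s'),y)$, is presented as $z=(\omega,\tau)$, where $\omega=(w,s)$. We claim that for every $j$,

$$\mathrm{cor}(v,z,h_j(z))\ge\mathbb 1\{s_j=1\}+w'_j-w_j=\phi_j(\omega)+w'_j-\mathbb EW. \tag{9}$$

There are three cases.

1. If $z=x$, both sides equal $\mathbb 1\{s_j=1\}$.
2. If only the tag was erased, $h_j$ correctly rejects, and the right side is at most $1$.
3. Otherwise $z\ne x$ and $w'\le w-s$. If $s_j=1$, the right side is at most $0$. If $s_j=-1$, it is at most $1$, and $h_j$ correctly rejects.

Every observed $\omega_i$ lies in $\Omega_0$. Averaging over $j$ shows that the selected index satisfies $\frac1m\sum_i\phi_j(\omega_i)\ge q-\eta/2$. By (9), under every attack the accuracy on the batch is at least

$$q-\frac\eta2+\min_{j\le t}\frac1m\sum_{i=1}^m\big(w'_{ij}-\mathbb EW\big),$$

where $w'_{ij}$ is coordinate $j$ of the vector $w'$ of the $i$-th clean input.

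This bound depends only on the clean batch. For each $j$, the variables $w'_{ij}$ are i.i.d. in $[0,L]$, with mean at least $\mathbb EW-\eta/4$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables therefore give

$$A_m\ge q-\frac{3\eta}4-L\sqrt{\frac{\ln t}{2m}}.$$

This is at least $q-\eta$ once $m\ge8L^2\eta^{-2}\ln t$. □
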